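\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hmin}{H_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\fp}{fp}

\title{Optimal entropy loss from a short seed\\ in the presence of quantum side information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be an $n$-bit string with min-entropy $k$ conditioned on a quantum system. De, Portmann, Vidick and Renner showed how to extract $k-4\log(1/\eps)-O(1)$ bits from $X$, with error $\eps$, using a seed of length $O(\log^2(n/\eps)\log k)$. We construct an explicit strong extractor which outputs $\lfloor k-2\log(1/\eps)\rfloor$ bits using a uniform seed of length
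\[O\bigl(\log n+\log k\cdot\log(\log k/\eps)\bigr).\]
It is linear for every seed and secure against side information of any finite dimension, for all $k\le n$ and $\eps\le1/2$ for which the output is nonempty. For constant error, the seed needed to extract all but a constant number of bits thus drops from $O(\log^3n)$ to $O(\log n\log\log n)$.

The extractor is a network of linear condensers with seeds of constant length. We build these condensers from monotone expanders and analyze them directly against quantum side information.
\end{abstract}

\section{Introduction}

A seeded extractor turns a weakly random string $X$ into a nearly uniform string $\Ext(X,Y)$ with the help of an independent uniform seed $Y$. In privacy amplification the seed is public and an adversary holds a system $E$ correlated with $X$. The requirement is then
\[
\Hmin(X|E)\ge k\ \Longrightarrow\ \Ext(X,Y)\text{ is $\eps$-close to uniform given $Y$ and $E$}.
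\]
An extractor which meets this requirement for quantum $E$ is called \emph{quantum-proof}. The property does not follow from classical security~\cite{GKKRW07}, so each construction needs its own analysis.

An extractor with $m$ output bits has two costs, the seed length $d$ and the entropy loss $k-m$. Radhakrishnan and Ta-Shma~\cite{RT00} showed that, outside degenerate ranges of the parameters, the loss is at least $2\log(1/\eps)-O(1)$. Two-universal hashing attains this loss against quantum side information~\cite{Ren05}, but with a seed about as long as the source. We ask how short the seed can be made without giving up any output.

\subsection{Related results}

De, Portmann, Vidick and Renner~\cite{DPVR12} proved that Trevisan's extractor~\cite{Tre01,RRV02} is quantum-proof. By combining it with almost universal hashing~\cite{TSSR11}, they obtained entropy loss $4\log(1/\eps)+O(1)$ with seed length $O(\log^2(n/\eps)\log m)$. They also asked whether the loss could be reduced.

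Later work shortened the seed at the price of a larger loss. Ben-Aroya and Ta-Shma~\cite{BT12} extract $\Omega(n)$ bits with a logarithmic seed when the entropy rate is a constant above $1/2$. Cheng and Wu~\cite{CW26} recently extended this to every constant rate and to exponentially small error. They also give an extractor with a logarithmic seed and loss $O(n-k+\log(1/\eps))$. A preprint of Chung, Cohen, Vidick and Wu~\cite{CCVW16} announced extractors for a constant fraction of the entropy; to our knowledge it was withdrawn. For loss $O(\log(1/\eps))$ and general $k$, the bound of~\cite{DPVR12} is the best we have found in the literature.

Without side information, the shortest seed we have found in the literature for an explicit extractor with optimal loss is $O(\log n+\log k\cdot\log(k/\eps))$, due to Guruswami, Umans and Vadhan~\cite{GUV09}.

\subsection{Our contribution}

For $k\ge2$ and $\eps\le1/2$, put
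\[D(n,k,\eps):=\log n+\log k\cdot\log(\log k/\eps).\]

\begin{thm}\label{thm:main}
Let $k\le n$ and $0<\eps\le1/2$ be such that $m:=\lfloor k-2\log(1/\eps)\rfloor\ge1$. There is a quantum-proof $(k,\eps)$-strong extractor $\Ext:\{0,1\}^n\times\{0,1\}^d\to\{0,1\}^m$ with uniform seed of length $d=O(D(n,k,\eps))$. It is computable in time polynomial in $n$, and it is $\F_2$-linear for every fixed seed.
\end{thm}

This improves both the seed length and the loss of \cite[Corollary 5.4]{DPVR12}; see Table~\ref{tab}. For $k=n^{\Omega(1)}$ the seed length goes from $O(\log^3n)$ to $O(\log n\log\log n)$ when $1/\eps$ is at most polylogarithmic, and to $O(\log^2n)$ when $1/\eps$ is polynomial. The seed bound is also never worse, up to a constant factor, than the classical bound of~\cite{GUV09}. The extractor is not an instance of Trevisan's construction, and we do not treat weakly random seeds.

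\begin{table}[tb]\centering\small
\begin{tabular}{|l|c|c|c|}\hline
&Min-entropy&Output length&Seed length\\\hline
\cite{Ren05}&any $k$&$k-2\log(1/\eps)$&$O(n)$\\
\cite{DPVR12}&any $k$&$k-4\log(1/\eps)-O(1)$&$O(\log^2(n/\eps)\log k)$\\
\cite{CW26}&$k\ge\mu n$&$(1-\gamma)k$&$O(\log(n/\eps))$\\
\cite{CW26}&$k=n-a$&$k-O(a+\log(1/\eps))$&$O(\log(a/\eps))$\\\hline
Theorem~\ref{thm:main}&any $k$&$\lfloor k-2\log(1/\eps)\rfloor$&$O(\log n+\log k\log(\log k/\eps))$\\\hline
\end{tabular}
\caption{Explicit quantum-proof strong extractors. In the third row, $\mu,\gamma>0$ are constants and $\eps\ge2^{-cn}$ for a small constant $c>0$.}\label{tab}
\end{table}

\subsection{Proof technique}

We treat extraction as a sorting problem. We apply seeded invertible linear maps to intervals of the source until nearly all of its entropy lies in the first $k$ bits. This takes four steps.

First we build a \emph{gate} with a seed of constant length. If an interval has low enough entropy, the gate moves all but a small constant fraction of that entropy to its front. To prove this, we show that the discarded part can be decoded from the front and from $E$, one bit at a time. Each bit has many estimators, which are differences of operator logarithms. Rather than measuring them in turn, we average them and bound the error by a variance computation in Hilbert space. A monotone expander~\cite{BY13} keeps the order of decoding compatible with all the estimators. Monotone expanders were used for a similar purpose, with subspaces in place of sources, by Dvir and Shpilka~\cite{DS11}.

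Second, we reduce the error of a gate to $2^{-r}$ with $O(r)$ seed bits. We cut the interval into $O(r)$ pieces, apply a gate to each, shift the cuts, and repeat $O(r)$ times. A linear number of rounds must fail for this to go wrong. The idea is familiar from fault-tolerant sorting networks~\cite{YY85}.

Third, a Fourier transform turns a gate which moves entropy forward into one which moves missing entropy backward. This is a form of the duality between privacy amplification and data compression~\cite{Ren11}. We arrange both kinds of gates at all scales around position $k$, so that $O(\log k)$ rounds bring the misplaced entropy down to $O(D)$ bits. The arrangement is inspired by the halvers of Ajtai, Koml\'os and Szemer\'edi~\cite{AKS83}.

These steps measure entropy relative to the identity on $E$. The last step passes to general side information through the collision entropy, with no dependence on $\dim E$, and finishes with two hash functions.

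\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation and states two results that we import. Section~\ref{sec:ext} defines extractors and the condensers from which we build them. Section~\ref{sec:net} constructs the gate and the networks. Section~\ref{sec:concrete} proves Theorem~\ref{thm:main}, and Section~\ref{sec:outlook} lists open questions. The entropy estimate behind the gate is proved in Appendix~\ref{app}.

\section{Technical preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are in base $2$, Hilbert spaces are finite-dimensional, and a scalar in an operator expression denotes a multiple of the identity. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms, and $\rms Z=(\E Z^2)^{1/2}$. We use freely that, on positive definite operators, the logarithm is operator monotone and operator concave, and inversion reverses order.

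A \emph{source} on $\F_2^b$ is a family $\rho=(\rho_x)_{x\in\F_2^b}$ of positive semidefinite operators on a system $E$. We put $\rho_E=\sum_x\rho_x$ and $\tr\rho=\tr\rho_E$. If $\tr\rho=1$, the source is the state $\sum_x|x\rangle\langle x|\otimes\rho_x$ of $XE$. For a function $L$ we put $\rho^L_v=\sum_{x:L(x)=v}\rho_x$.

A \emph{vector} is a family $\psi=(\psi_x)$ of operators on $E$. Its source is $\rho_x=\psi_x\psi_x^\dagger$, and its norm is given by $\|\psi\|^2=\sum_x\|\psi_x\|_2^2=\tr\rho$. For a family of operators $O=(O_x)$ we write $O\psi=(O_x\psi_x)$ and $\langle O\rangle=\sum_x\tr\rho_xO_x$.

A \emph{seeded map} is a family of linear surjections $L_y:\F_2^b\to\F_2^p$, indexed by a uniformly random bit string $y$. It is \emph{explicit} if the matrix of $L_y$ can be computed in time polynomial in $b$ and the length of $y$.

\subsection{Entropies}

We have $\Hmin(X|E)\ge k$ if there is a density operator $\sigma_0$ with $\rho_x\le2^{-k}\sigma_0$ for all $x$. The conditional von Neumann entropy is written $H(\cdot|\cdot)$. We also need an upper bound of max-entropy type.

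\begin{deff}
A source of trace $1$ is \emph{$w$-bounded} if there are positive definite operators $W_x$ with $\sum_xW_x\le2^w$ and $\sum_x\tr\rho_xW_x^{-1}\le1$.
\end{deff}

This forces $w\ge0$. If $\rho$ is $w$-bounded and $L$ is surjective, then $\rho^L$ is $w$-bounded, as one sees by summing the $W_x$ over the fibers of $L$.

\subsection{Monotone expanders and partitions}

\begin{thm}[\cite{BY13}]\label{thm:BY}
There are constants $D_0$ and $\gamma_0>0$ such that, for every sufficiently large $m$, one can construct in polynomial time $D_0$ strictly increasing partial maps $\phi_i$ from $[m]$ to $[m]$ with $|\bigcup_i\phi_i(S)|\ge(1+\gamma_0)|S|$ whenever $|S|\le m/2$.
\end{thm}

\begin{thm}[{\cite[Corollary 1.5]{MSS15}}]\label{thm:MSS}
Let $u_i$ be finitely many elements of $\mathbb C^N$ with $\sum_iu_iu_i^\dagger\le1$ and $\|u_i\|^2\le\delta$. For every integer $M\ge1$ they can be partitioned into $M$ parts, each of which satisfies $\sum u_iu_i^\dagger\le(M^{-1/2}+\delta^{1/2})^2$.
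\end{thm}

The statement in~\cite{MSS15} assumes $\sum_iu_iu_i^\dagger=1$, which can be arranged by adding short vectors. We use Theorem~\ref{thm:MSS} only in the analysis.

\section{Extractors and condensers}\label{sec:ext}

\subsection{Extractors}

\begin{deff}
A function $\Ext:\{0,1\}^n\times\{0,1\}^d\to\{0,1\}^m$ is a \emph{quantum-proof $(k,\eps)$-strong extractor} if every state with $\Hmin(X|E)\ge k$ satisfies
\[\tfrac12\,\E_y\sum_v\bigl\|\rho_v^{\Ext(\cdot,y)}-2^{-m}\rho_E\bigr\|_1\le\eps.\]
\end{deff}

\begin{lem}[{\cite[Lemma A.4]{DPVR12}}]\label{lem:comp}
Let $\Ext_1$ be a quantum-proof $(k,\eps_1)$-strong extractor with $m_1$ output bits, and let $\Ext_2$ be a quantum-proof $(k-m_1,\eps_2)$-strong extractor. Their concatenation, with independent seeds, is a quantum-proof $(k,\eps_1+\eps_2)$-strong extractor.
\end{lem}

\subsection{Matrix condensers}

For $A\ge0$ and $z\in\mathbb R$, let $\ex_z(A)=\tr\bigl(\sqrt A-2^{z/2}\bigr)_+^2$. This measures how far the spectrum of $A$ exceeds $2^z$. Note that $\ex_z(A)\le\tr(A-2^z)_+$.

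\begin{deff}\label{def:cond}
Let $w\ge0$. A seeded map $L_y$ is a \emph{$(w,s,\eps)$-condenser} if every source with $\rho_x\le1$ for all $x$ and $\rho_E\le2^w$ satisfies
\[\E_y\sum_v\ex_s\bigl(\rho_v^{L_y}\bigr)\le\eps^2\tr\rho.\]
\end{deff}

The source need not be normalized. For trivial $E$, the definition says that about $s$ of the $w$ bits of entropy are lost, at most. Every seeded map is a $(w,w,0)$-condenser.

\begin{lem}[duality]\label{lem:dual}
Let $L_y:\F_2^b\to\F_2^p$ be a $(w,s,\eps)$-condenser with $w\le b$. Let $L'_y:\F_2^b\to\F_2^{b-p}$ have kernel $(\ker L_y)^\perp$. Then $L'_y$ is a $(b-w,\,s+p-w,\,\eps)$-condenser.
\end{lem}

\begin{proof}
Let $\rho_x\le1$ and $\rho_E\le2^{b-w}$. The block matrix $\Gamma=(\sqrt{\rho_x}\sqrt{\rho_{x'}})_{x,x'}$ is positive semidefinite and has the same nonzero spectrum as $\rho_E$. Let $Z^\xi=\sum_x(-1)^{\xi\cdot x}|x\rangle\langle x|$ and $\rho'_\xi=2^{w-b}Z^\xi\Gamma Z^\xi$. Then $\rho'_\xi\le1$, $\sum_\xi\rho'_\xi=2^w\bigoplus_x\rho_x\le2^w$, and $\tr\rho'=2^w\tr\rho$.

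The sum of $\rho'_\xi$ over any coset of $\ker L_y$ is unitarily equivalent to $2^{w-p}\bigoplus_v\Gamma_v$, where $\Gamma_v$ is the principal submatrix of $\Gamma$ on the fiber of $L'_y$ over $v$. This submatrix has the same nonzero spectrum as $\rho_v^{L'_y}$. There are $2^p$ cosets, so Definition~\ref{def:cond} applied to $\rho'$ gives
\[2^p\,2^{w-p}\,\E_y\sum_v\ex_{s+p-w}\bigl(\rho_v^{L'_y}\bigr)\le\eps^2\,2^w\tr\rho.\qedhere\]
\end{proof}

\subsection{Cuts and smoothing}

Fix the length of $x$. For a position $p$, which we call a \emph{cut}, and for $v\in\F_2^p$, let $\rho_v$ be the sum of $\rho_x$ over the strings $x$ that begin with $v$. Define
\[\cC(p,z)=\{\psi:\rho_v\le2^z\text{ for all }v\in\F_2^p\}.\]
This set is a product of operator-norm balls, one for each block row $(\psi_x)_{x\text{ begins with }v}$, so it is closed and convex. The nearest point $\Pi_{p,z}\psi$ is obtained by truncating singular values, that is, by multiplying $\psi_x$ on the left by $\min\{1,2^{z/2}\rho_v^{-1/2}\}$. The distance $\Delta(\psi;p,z)$ from $\psi$ to $\cC(p,z)$ therefore satisfies $\Delta(\psi;p,z)^2=\sum_v\ex_z(\rho_v)$.

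\begin{lem}\label{lem:cuts}
\begin{enumerate}
\item[(a)] $\cC(p,z)\subseteq\cC(p',z')$ if $z'\ge z+\max\{0,p-p'\}$. Also $\cC(p,z)+\cC(p,z)\subseteq\cC(p,z+2)$.
\item[(b)] If $\psi\in\cC(p',z')$ and $p\le p'$, then $\Pi_{p,z}\psi$ and $\psi-\Pi_{p,z}\psi$ lie in $\cC(p',z')$.
\item[(c)] For finitely many pairs $(p_i,z_i)$ and any $\psi$, there is $\psi'\in\bigcap_i\cC(p_i,z_i)$ with $\|\psi'\|\le\|\psi\|$ and $\|\psi-\psi'\|\le\sum_i\Delta(\psi;p_i,z_i)$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from the definition. In (b), each block row at the cut $p'$ is multiplied on the left by a single contraction. For (c), apply the maps $\Pi_{p_i,z_i}$ in order of decreasing $p_i$. The result lies in every set, by (b). Nearest-point maps onto convex sets are $1$-Lipschitz, so $\|\psi-\Pi\psi''\|\le\|\psi-\Pi\psi\|+\|\psi-\psi''\|$. The distance bound follows by induction.
\end{proof}

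Part (c) is the simultaneous smoothing of nested systems due to Drescher and Fawzi~\cite{DF13}.

To \emph{apply} a seeded map $L_y:\F_2^{a'-a}\to\F_2^p$ to the \emph{window} $[a,a']$, complete it to an invertible linear map whose first $p$ output bits are $L_y$, and act with this map on bits $a+1,\dots,a'$. This permutes the components of $\psi$; we write $g_y\psi$ for the result. It does not change $\Delta(\psi;q,z)$ for $q\le a$ or $q\ge a'$. Suppose that $L_y$ is a $(w,s,\eps)$-condenser. Using Definition~\ref{def:cond} once for each prefix of length $a$, we get
\begin{equation}\label{eq:window}
\psi\in\cC(a,z+w)\cap\cC(a',z)\ \Longrightarrow\ \rms\Delta(g_y\psi;a+p,z+s)\le\eps\|\psi\|.
\end{equation}
We say that the map \emph{creates} the cut $a+p$. When the window is the whole string and $z=0$, \eqref{eq:window} is equivalent to Definition~\ref{def:cond}.

\section{Constructing condensers from constant-seed gates}\label{sec:net}

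All our networks proceed in rounds. In one round, seeded maps are applied to non-overlapping windows, all with the same seed. Different rounds use independent seeds. The output of a network is a prefix of the final string.

\subsection{The basic gate}

The starting point is a bound on von Neumann entropy. Its error term is proportional to $w+1$, however small $w$ is compared with the length.

\begin{prop}\label{prop:vn}
For all $\mu,\tau\in(0,1)$ there are constants $b_1,d_1$ with the following property. For all $b\ge b_1$ and $\mu b\le p\le b$ there is an explicit seeded map $L_y:\F_2^b\to\F_2^p$, with seed length $d_1$, such that every $w$-bounded source with $w\le p-\mu b$ satisfies
\[\E_yH(X|L_y(X)E)\le\tau(w+1).\]
\end{prop}

We prove this in Appendix~\ref{app}. Here we convert it into a condenser.

\begin{thm}[basic gate]\label{thm:gate}
For all $\eta,\eps_0\in(0,1)$ there is a constant $C_0$ with the following property. For all $p\le b$ there is an explicit seeded map $\F_2^b\to\F_2^p$, with seed length $C_0$, which is a $(w,\eta w+C_0,\eps_0)$-condenser for every $0\le w\le p-\eta b$.
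\end{thm}

\begin{proof}
We may assume $p\ge\eta b$. Take $L_y$ from Proposition~\ref{prop:vn} with $\mu=\eta/2$ and $\tau=\eta\eps_0^2$. Choose an integer $C_0\ge\max\{b_1,d_1,8/\eta,9/\eps_0^2\}$ and put $s=\eta w+C_0$. If $b\le C_0$, then $s\ge w$ and any seeded map will do. Otherwise $w+4\le p-\mu b$. We prove the stronger inequality
\begin{equation}\label{eq:convex}
\E_y\sum_v\tr\bigl(\rho_v^{L_y}-2^s\bigr)_+\le\eps_0^2\tr\rho.
\end{equation}
Its left side is convex in $\rho$, and its right side is linear.

By rounding down and continuity, we may assume that all eigenvalues of all $\rho_x$ are multiples of $1/M$ for an integer $M$. Write $M\rho_x=\sum_{i\in I_x}e_ie_i^\dagger$, where the $e_i$ are orthonormal eigenvectors listed with repetition. For $i\in I_x$, put
\[u_i=(2M)^{-1/2}\bigl(2^{-w/2}e_i\oplus(e_i\otimes|x\rangle)\bigr).\]
Then $\|u_i\|^2\le1/M$ and $\sum_iu_iu_i^\dagger\le2^{-w}\rho_E\oplus\bigoplus_x\rho_x\le1$. Theorem~\ref{thm:MSS} splits the indices into $M$ parts, each with $\sum u_iu_i^\dagger\le4/M$. Each part defines a source $\pi$, with $\pi_x=\sum e_ie_i^\dagger$ summed over the indices of $I_x$ in that part, and $\rho$ is the average of these $M$ sources. Each $\pi_x$ has integer eigenvalues. The diagonal blocks of $\sum u_iu_i^\dagger$ show that $\pi_x\le8$ and $\pi_E\le8\cdot2^w$. It suffices to prove \eqref{eq:convex} for such a $\pi\ne0$.

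Let $N=\tr\pi$, so that the ranks of the $\pi_x$ sum to at most $N$. The operators $W_x=\pi_x+2^{-b}$ show that $\pi/N$ is $(w+4)$-bounded. For this state,
\[N\,H(X|L_y(X)E)=\sum_v\tr\pi_v^{L_y}\log\pi_v^{L_y}-\sum_x\tr\pi_x\log\pi_x.\]
The last sum is at most $3N$. The operators $\pi_v^{L_y}$ have at most $N$ nonzero eigenvalues in total, and each such eigenvalue satisfies $\lambda\log\lambda\ge s(\lambda-2^s)_+-1$. Hence
\[s\,\E_y\sum_v\tr\bigl(\pi_v^{L_y}-2^s\bigr)_+\le N\bigl(\tau(w+5)+4\bigr)\le\eps_0^2sN.\qedhere\]
\end{proof}

\subsection{Tolerating faults}

A gate can lose only entropy that has not already been moved in front of its window. The next lemma makes this precise.

\begin{lem}\label{lem:step}
Apply a $(w,s,\eps_0)$-condenser, with $s\ge0$ and $\eps_0\le1$, to $[a,a']$, creating the cut $q$. For all $\psi$ and $z$,
\[\rms\Delta(g_y\psi;q,z+s+2)\le2\Delta(\psi;a,z+w)+2\Delta(\psi;a',z)+\eps_0\Delta(\psi;a,z).\]
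\end{lem}

\begin{proof}
Let $\delta=\Delta(\psi;a,z+w)+\Delta(\psi;a',z)$. By Lemma~\ref{lem:cuts}(c) there is $\psi_1\in\cC(a,z+w)\cap\cC(a',z)$ within distance $\delta$ of $\psi$. Write $\psi_1=\psi_2+\psi_3$ with $\psi_2=\Pi_{a,z}\psi_1$. Then $g_y\psi_2\in\cC(q,z)$ for every $y$. By Lemma~\ref{lem:cuts}(b), $\psi_3$ satisfies the hypothesis of \eqref{eq:window}, and $\|\psi_3\|\le\Delta(\psi;a,z)+\delta$. Now apply \eqref{eq:window} to $\psi_3$ and add the two parts using Lemma~\ref{lem:cuts}(a).
\end{proof}

We use this twice, in the same way. Start with a unit vector in $\cC(0,w)\cap\cC(b,0)$, where $b$ is the total length, and let $\psi_t$ be the vector after $t$ rounds. It stays in both sets. We choose cuts $a_{t,j}$ and thresholds $z(t,j,u)\ge0$, where the integer $u\ge0$ counts the faults allowed, and put
\[e(t,j,u)=\rms\Delta\bigl(\psi_t;a_{t,j},z(t,j,u)\bigr),\qquad e(t,j,-1)=1.\]
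We then check that $e(0,j,u)=0$, and that for each $t,j,u$ there are $j',j''$ with
\begin{equation}\label{eq:rec}
e(t+1,j,u)\le2e(t,j',u)+2e(t,j'',u)+\eps_0\,e(t,j',u-1).
\end{equation}
This comes from Lemma~\ref{lem:step}, conditioned on the earlier seeds, and Minkowski's inequality. For $u=0$ the last distance in that lemma is bounded by $\|\psi_t\|=1$. Induction on $t$ then gives
\begin{equation}\label{eq:faults}
e(t,j,u)\le5^t\eps_0^{u+1}.
\end{equation}

\begin{prop}[gates with small error]\label{prop:amp}
For every $\eta\in(0,1)$ there is an integer $C_1$ with the following property. For all $p\le b$ and integers $r\ge1$, there are explicit seeded maps $\F_2^b\to\F_2^p$ with seed length $C_1r$ as follows.
\begin{enumerate}
\item[(R)] For $0\le w\le p-\eta b$, a $(w,\ \eta w+C_1r,\ 2^{-r})$-condenser.
\item[(L)] For $p+\eta b\le w\le b$, a $(w,\ w-p+\eta(b-w)+C_1r,\ 2^{-r})$-condenser.
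\end{enumerate}
\end{prop}

\begin{proof}
Part (L) follows from (R), used with $b-p$ and $b-w$, by Lemma~\ref{lem:dual}.

For (R), put $\gamma=\eta/10$, $T=\lceil r/\gamma\rceil$ and $N=\lceil1/(\gamma\eta)\rceil$. We use basic gates with parameters $\eta'=\eta/(2N)\le\gamma$ and $\eps_0=10^{-1/\gamma}$. If $p<2T/\eta$, then $w=O(r)$ and the claim is trivial. Otherwise let
\[\omega=\lfloor p/T\rfloor\ge(1-\eta/2)p/T,\qquad J=\lceil b/(N\omega)\rceil,\qquad\delta=w/T,\qquad s=\eta'\delta+C_0.\]
From $b\le p/\eta$ we get $J\le2\gamma T+1$. From $w\le(1-\eta)p$ we get $\delta\le(1-\eta/2)\omega=\omega-\eta'N\omega$.

For $0\le t\le T$ and $0\le j\le J$, define
\[a_{t,j}=\min\{b,\ t\omega+jN\omega\},\qquad z(t,j,u)=w+\delta(J-j+u-t)+t(s+2).\]
In round $t+1$, for every $j$ with $a_{t+1,j}<b$, apply a basic gate to $[a_{t,j},a_{t,j+1}]$ to create the cut $a_{t+1,j}=a_{t,j}+\omega$. The window has length at most $N\omega$, so the gate is a $(\delta,s,\eps_0)$-condenser.

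All thresholds are nonnegative, so $e(t,j,u)=0$ when $a_{t,j}=b$. Also $z(0,j,u)\ge w$, so $e(0,j,u)=0$. In the remaining cases put $z=z(t,j+1,u)$. Then
\[z+\delta=z(t,j,u),\qquad z=z(t,j,u-1),\qquad z+s+2=z(t+1,j,u),\]
so Lemma~\ref{lem:step} gives \eqref{eq:rec}. Take $u=\lceil\gamma T\rceil$. By \eqref{eq:faults}, $e(T,0,u)\le(5\eps_0^\gamma)^T\le2^{-r}$. The cut $a_{T,0}$ is at most $p$, and its threshold is
\[\delta(J+u)+T(s+2)\le w(4\gamma+2/T)+T(C_0+2)\le\eta w+O(r).\]
The network uses $C_0T=O(r)$ seed bits.
\end{proof}

The same argument with geometrically spaced cuts shortens a long source.

\begin{prop}\label{prop:short}
For integers $1\le k\le n$ and $0<\eps\le1/2$ there is an explicit $(k,s,\eps)$-condenser $\F_2^n\to\F_2^{n'}$ with $k\le n'=O(k\log(n/\eps))$. Both $s$ and the seed length are $O(\log(n/\eps))$.
\end{prop}

\begin{proof}
Use basic gates with $\eta=1/16$ and $\eps_0=10^{-8}$, and let $J=\lceil\log n\rceil$. For $j\ge0$ with $j\equiv t\pmod2$, define
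\[a_{t,j}=\min\{n,\ k(t+2^j)\},\qquad z(t,j,u)=\min\{k,\ k\,16^u4^{J-j}2^{-t}\}+t(C_0+2).\]
In round $t+1$, for every $j\ge1$ with $j\equiv t+1$ and $a_{t+1,j}<n$, apply a basic gate to $[a_{t,j-1},a_{t,j+1}]$ to create $a_{t+1,j}$. This gate has output length $p=k(1+2^{j-1})\ge2k$ and input length at most $3p$. It is therefore a $(w,w/16+C_0,\eps_0)$-condenser for all $0\le w\le k$.

We have $e(t,j,u)=0$ whenever the cut is $n$ or the threshold is at least $k$. This covers $t=0$. For $j=0$ we have $a_{t+1,0}=a_{t,1}$ and $z(t+1,0,u)\ge z(t,1,u)$, so $e(t+1,0,u)\le e(t,1,u)$.

For $j\ge1$, put $Z=k\,16^u4^{J-j}2^{-t}$. We may assume $Z/2<k$ and $a_{t+1,j}<n$. Use Lemma~\ref{lem:step} with
\[z=z(t,j+1,u)=z(t,j-1,u-1),\qquad w=z(t,j-1,u)-z=\min\{k,4Z\}-Z/4.\]
Since $w/16\le Z/4$, the new threshold is at most $z(t+1,j,u)$. This proves \eqref{eq:rec}.

Let $T$ be the least multiple of $8$ that is at least $2\log(k4^J)+\log(1/\eps)$, and take $u=T/8$. Then $z(T,0,u)\le1+T(C_0+2)$, and $e(T,0,u)\le2^{-T}\le\eps$ by \eqref{eq:faults}. Output the first $n'=a_{T,0}$ bits.
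\end{proof}

\subsection{Moving the entropy into $k$ bits}

\begin{prop}\label{prop:funnel}
For integers $2\le k\le n$ and $0<\eps\le1/2$ there is an explicit $(k,s,\eps)$-condenser $\F_2^n\to\F_2^k$. Both $s$ and the seed length are $O(\log n\cdot\log(\log n/\eps))$.
\end{prop}

\begin{proof}
Let $J=\lceil\log_4n\rceil$ and $r=\lceil\log(8J^2/\eps)\rceil$. We use the gates of Proposition~\ref{prop:amp} with $\eta=1/256$, and put $c=C_1r$. If $n<2c$ the claim is trivial, so assume $n\ge2c$.

Consider a window of length $b$ whose left and right ends satisfy constraints with thresholds $z+w$ and $z$. By \eqref{eq:window}, a gate which creates a cut at distance $p$ from the left end gives that cut the threshold
\begin{equation}\label{eq:RL}
z+\eta w+c\quad\text{(type R)},\qquad\qquad(z+w)-p+\eta(b-w)+c\quad\text{(type L)},
\end{equation}
up to an rms distance of $2^{-r}$ times the norm of the vector.

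\emph{The invariant.} For $j\ge0$, let $a_j^+=\min\{n,k+4^j\}$ and $a_j^-=\max\{0,k-4^j\}$. A vector has \emph{slack $z$ at level $j$} if it lies in
\[\cC(a_j^+,z)\cap\cC(a_j^-,\,k-a_j^-+z).\]
Put $Z(t,j)=4^{2J-j}2^{-t}$ and $z(t,j)=Z(t,j)+tc$. Level $j$ is \emph{active at time $t$} if $j\equiv t\pmod2$ and $Z(t,j)\le4^j$. The inequality is equivalent to $j\ge J-t/4$. If $j$ is active at time $t+1$, then $j+1$ is active at time $t$. Let $T<4J$ be the last time up to which all active levels have $4^j\ge2c$.

Start with a unit vector in $\cC(0,k)\cap\cC(n,0)$. For each $t\le T$ we construct a vector $\psi_t$, depending on the seeds used so far. It has norm at most $1$, lies in $\cC(0,k)\cap\cC(n,0)$, and has slack $z(t,j)$ at every active level $j$. Constraints at the cuts $0$ and $n$ hold automatically. In particular, the initial vector serves as $\psi_0$.

\emph{One step.} We pass from time $t$ to time $t+1$ in two rounds, the first with gates of type R and the second with gates of type L. A gate is omitted if the cut that it would create is $0$ or $n$. Let $j$ be active at time $t+1$ and put $Z=Z(t,j)$. Since $z(t+1,j)=z(t,j+1)+Z/4+c$, it suffices to lose at most $Z/4+c$ relative to level $j+1$.

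Suppose first that $j-1$ is active at time $t$. Then $\delta:=z(t,j-1)-z(t,j+1)\le4Z\le4^{j-1}$.
\begin{itemize}
\item In the first round, create $a_j^+$ in $[a_{j-1}^+,a_{j+1}^+]$. Here $w=\delta$, $p=3\cdot4^{j-1}$ and $b\le15\cdot4^{j-1}$, so (R) applies.
\item In the second round, create $a_j^-$ in $[a_{j+1}^-,a_{j-1}^-]$. Here $b-w=\delta$, $b-p=3\cdot4^{j-1}$ and $b\le15\cdot4^{j-1}$, so (L) applies.
\end{itemize}
By \eqref{eq:RL}, the new slack is $z(t,j+1)+\eta\delta+c$, and $\eta\delta\le Z/4$.

Suppose next that $j-1$ is not active at time $t$. Then $4^j<16Z$. Moreover, $j$ is the lowest active level at time $t+1$, and $j+1$ is the lowest at time $t$.
\begin{itemize}
\item In the first round, create $a_j^+$ in $[a_{j+1}^-,a_{j+1}^+]$. Here $w=k-a_{j+1}^-\le4^{j+1}$, $p-w=4^j$ and $b\le8\cdot4^j$, so (R) applies. The cut $a_j^+$ gets the threshold $z(t,j+1)+\eta4^{j+1}+c$.
\item In the second round, use this threshold to create $a_j^-$ in $[a_{j+1}^-,a_j^+]$. Here $w=k-a_{j+1}^--\eta4^{j+1}-c$. As $c\le4^j/2$, we have $w-p\ge4^{j-1}\ge\eta b$ and $0\le b-w\le2\cdot4^j$, so (L) applies.
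\end{itemize}
By \eqref{eq:RL}, the new slack is at most $z(t,j+1)+\eta4^{j+1}+c$, and $\eta4^{j+1}\le Z/4$.

In each round the windows do not overlap. Their interiors contain no cut that is active at time $t$, and in the second round they contain no cut created in the first. Those constraints are therefore preserved exactly. After each round we apply Lemma~\ref{lem:cuts}(c) to the preserved constraints and the at most $J$ new ones. This makes all of them hold exactly, and moves the vector by an rms distance of at most $J2^{-r}$. The result after the second round is $\psi_{t+1}$.

\emph{Conclusion.} Gates act isometrically, so $\psi_T$ is within rms distance $2TJ2^{-r}\le\eps$ of the true output vector. By the choice of $T$, some level $j$ with $4^j<8c$ is active at time $T$. Lemma~\ref{lem:cuts}(a) gives $\psi_T\in\cC(k,z(T,j)+4^j)$, and $z(T,j)+4^j\le(16+4J)c$. The seed length is $2Tc\le8Jc$.
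\end{proof}

\section{Concrete constructions}\label{sec:concrete}

\subsection{A condenser with $k$ output bits}

\begin{cor}\label{cor:cond}
For integers $2\le k\le n$ and $0<\eps\le1/2$ there is an explicit $(k,s,\eps)$-condenser $\F_2^n\to\F_2^k$. Both $s$ and the seed length are $O(D(n,k,\eps))$.
\end{cor}

\begin{proof}
If $k\le\log(n/\eps)$, take $s=k$. Otherwise apply the $(k,s_1,\eps/2)$-condenser of Proposition~\ref{prop:short}, which has $n'=O(k^2)$. By Lemma~\ref{lem:cuts}(c), the resulting vector is within relative rms distance $\eps/2$ of a vector in $\cC(0,k)\cap\cC(n',s_1)$ of no larger norm. Now apply Proposition~\ref{prop:funnel} with error $\eps/2$ to the window $[0,n']$, and use \eqref{eq:window} with $z=s_1$. The errors, the parameters $s$ and the seed lengths add.
\end{proof}

\subsection{Optimal entropy loss}

We finish with two standard kinds of hashing. Given $\sigma>0$, write $\tilde M=\sigma^{-1/4}M\sigma^{-1/4}$. As in the proof of the leftover hash lemma~\cite{Ren05}, the H\"older and Cauchy--Schwarz inequalities give
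\begin{equation}\label{eq:holder}
\Bigl(\sum_{v\in\F_2^m}\|M_v\|_1\Bigr)^2\le2^m\tr\sigma\sum_v\|\tilde M_v\|_2^2.
\end{equation}
For $\alpha\in\F_{2^d}$ and $x\in\F_2^b$, let $f_\alpha(x)=\sum_ix_i\alpha^{i-1}$. This is linear in $x$. For $x\ne0$ it vanishes for at most a fraction $b2^{-d}$ of the values of $\alpha$.

The first lemma uses dual universal hashing, in the sense of Tsurumaru and Hayashi~\cite{TH13}.

\begin{lem}\label{lem:first}
For integers $2\le k\le n$ and $0<\eps\le1/2$ there is an explicit linear quantum-proof $(k,\eps/4)$-strong extractor with seed length $O(D)$ and output length $m_1=\max\{0,k-d_1\}$. Here $D=D(n,k,\eps)$, and $d_1$ is an integer with $2\log(1/\eps)+1\le d_1=O(D)$.
\end{lem}

\begin{proof}
Let $L_y$ be the $(k,s,\eps/16)$-condenser of Corollary~\ref{cor:cond}, and put $d_1=\lceil s+\log k+2\log(1/\eps)+9\rceil$. Assume $d_1<k$, since otherwise there is nothing to prove. For $\alpha\in\F_{2^{d_1}}$, let $B_\alpha$ be an $m_1\times k$ matrix whose rows are linearly independent elements of $\ker f_\alpha$. The extractor is $x\mapsto B_\alpha L_yx$.

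Let $\rho_x\le2^{-k}\sigma_0$ and $\psi_x=\sqrt{\rho_x}$. Restrict $E$ to the support of $\sigma_0+\rho_E$, and round the eigenvalues of this operator up to powers of two. We obtain $\sigma=\sum_j2^{-j}Q_j$, with mutually orthogonal projectors $Q_j$, such that $\tr\sigma\le4$, $\rho_E\le\sigma$ and $\rho_x\le2^{-k}\sigma$. Thus $Q_j\psi\in\cC(0,-j)\cap\cC(n,-j-k)$.

Put $\psi'=\sum_j\Pi_{k,s-j-k}(g_yQ_j\psi)$. The $j$th term has its range in that of $Q_j$, so the terms are orthogonal. Hence $\|\psi'\|\le1$ and, by \eqref{eq:window}, $\rms\|\psi'-g_y\psi\|\le\eps/16$. Let $(\rho'_v)_{v\in\F_2^k}$ be the source of $\psi'$ at the cut $k$. Then
\[\E_y\sum_v\|\rho'_v-\rho_v^{L_y}\|_1\le\eps/8,\qquad Q_j\rho'_vQ_j\le2^{s-j-k}.\]
Positivity of $\rho'_v$ gives $\|Q_i\rho'_vQ_j\|_2^2\le2^{s-j-k}\tr Q_i\rho'_v$. Using this for $i\le j$, we find
\[\sum_v\|\tilde\rho'_v\|_2^2=\sum_{v,i,j}2^{(i+j)/2}\|Q_i\rho'_vQ_j\|_2^2\le2\cdot2^{s-k}\sum_{v,i}\tr Q_i\rho'_v\sum_{j\ge i}2^{(i-j)/2}\le7\cdot2^{s-k}.\]
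This bound does not depend on the number of distinct eigenvalues of $\sigma$.

Let $\hat\rho(\xi)=\sum_v(-1)^{\xi\cdot v}\tilde\rho'_v$. By Parseval's identity, $\sum_\xi\|\hat\rho(\xi)\|_2^2\le7\cdot2^s$. By \eqref{eq:holder} and Parseval's identity again,
\[\Bigl(\sum_u\bigl\|(\rho')^{B_\alpha}_u-2^{-m_1}\rho'_E\bigr\|_1\Bigr)^2\le4\sum_{\xi\ne0\text{ in the row space of }B_\alpha}\|\hat\rho(\xi)\|_2^2.\]
The average of the right side over $\alpha$ is at most $28k2^{s-d_1}\le\eps^2/16$. Replacing $\rho'$ by $\rho^{L_y}$ in the two terms on the left costs $\eps/8$ each on average. The error is therefore at most $\frac12(\eps/4+\eps/4)$.
\end{proof}

The second lemma uses almost universal hashing, as in~\cite{TSSR11}. We choose a reference operator which dominates $\rho_E$, so that no smoothing is needed.

\begin{lem}\label{lem:second}
For an integer $0\le m_2\le k'-2\log(1/\eps)$ there is an explicit linear quantum-proof $(k',3\eps/4)$-strong extractor from $n$ bits to $m_2$ bits, with seed length $O(m_2+\log(n/\eps))$.
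\end{lem}

\begin{proof}
Let $d_2=\lceil m_2+\log n+2\log(1/\eps)+3\rceil$. The seed is a pair $\alpha,\beta\in\F_{2^{d_2}}$, and $h(x)$ consists of the first $m_2$ bits of $\beta f_\alpha(x)$. Distinct inputs collide with probability at most $2^{-m_2}(1+\eps^2/8)$.

Let $\rho_x\le2^{-k'}\sigma_0$, take $\sigma=\sigma_0+\rho_E$, and restrict $E$ to its support. Then $\tr\sigma\le2$, $\sum_x\tr\tilde\rho_x^2\le2^{-k'}$ and $\tr\tilde\rho_E^2\le1$. Since $\tr\tilde\rho_x\tilde\rho_{x'}\ge0$,
\[\E\sum_v\|\tilde\rho^h_v-2^{-m_2}\tilde\rho_E\|_2^2=\sum_{x,x'}\bigl(\Pr[h(x)=h(x')]-2^{-m_2}\bigr)\tr\tilde\rho_x\tilde\rho_{x'}\le2^{-k'}+2^{-m_2}\eps^2/8.\]
By \eqref{eq:holder}, the error is at most $\frac12\sqrt{2(\eps^2+\eps^2/8)}=3\eps/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypothesis implies $k\ge3$. Apply Lemma~\ref{lem:first} with $\lfloor k\rfloor$. It gives $m_1\le m$ bits, and $k':=k-m_1=O(D)$. Apply Lemma~\ref{lem:second} with this $k'$ and $m_2=m-m_1$. By Lemma~\ref{lem:comp}, the concatenation is a quantum-proof $(k,\eps)$-strong extractor with $m$ output bits. Its seed length is $O(D)$, because $\log(n/\eps)\le D$. Since $\log(1/\eps)\le n$, all the matrices involved can be computed in time polynomial in $n$.
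\end{proof}

The proof also covers subnormalized states. By \cite[Lemma 3.5]{DPVR12}, the same function therefore has error at most $\eps+2\eps'$ on every source whose $\eps'$-smooth conditional min-entropy is at least $k$.

\section{Outlook}\label{sec:outlook}

For constant error, our seed length exceeds $O(\log n)$ by the term $\log k\log\log k$. The factor $\log\log k$ comes from adding the errors of the gates in Proposition~\ref{prop:funnel}. It would be interesting to remove it. We prove no new lower bound on the seed length.

The constants hidden in Theorem~\ref{thm:main} are very large, both because of Theorem~\ref{thm:BY} and because of the choices made in the appendix. A simpler basic gate could be substituted without changing the rest of the argument. Two further questions are whether a comparable bound holds for weakly random seeds, and whether it can be attained by a locally computable extractor.

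\appendix
\section{Proof of the entropy estimate}\label{app}

The notation of this appendix is independent of Sections~\ref{sec:net} and~\ref{sec:concrete}. We first show how to discard a small constant fraction of the bits.

\begin{prop}\label{prop:kernel}
For all $\mu,\tau\in(0,1)$ there are constants $\kappa>0$, $b_0$ and $d_0$ with the following property. For $b\ge b_0$ there are explicit subspaces $K_y\subseteq\F_2^b$, $y\in\{0,1\}^{d_0}$, of a common dimension $g\ge\kappa b$, such that every $w$-bounded source with $w\le(1-\mu)b$ satisfies
\[\E_yH(X|X+K_y,E)\le\tau\,\frac gb\,(w+1).\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:vn} from Proposition~\ref{prop:kernel}]
Use Proposition~\ref{prop:kernel} with $\tau\mu/2$ in place of $\tau$, and let $b\ge b_0/\mu$. Repeatedly take the quotient by $K_y$, with a fresh seed each time, until the length is $p$. In the last step, use a subspace of $K_y$ if necessary; this can only lower the conditional entropy.

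Each intermediate source is $w$-bounded, and its length $b'$ satisfies $b'\ge\mu b$ and $w\le(1-\mu)b'$. There are at most $\lceil1/(\kappa\mu)\rceil$ steps, and the ratios $g/b'$ sum to at most $1+1/\mu\le2/\mu$. The chain rule gives the claim.
\end{proof}

\subsection{The subspaces}

Let $\ell\ge4$ be an integer, to be fixed at the end in terms of $\mu$ and $\tau$, and put $\theta=2^{-\ell}$. Throughout, $b$ is sufficiently large in terms of $\ell$ and $\mu$.

\begin{lem}\label{lem:walk}
There is $\Lambda\ge1$, depending only on $\theta$, with the following property. For all large $m$ there is an explicit list $\Phi$ of strictly increasing partial maps on $[m]$, whose size depends only on $\theta$, such that
\[P(j,j')=\Lambda\Pr_{\phi\in\Phi}[\phi(j)=j']\]
is a symmetric stochastic matrix with norm at most $\sqrt\theta$ on the functions of mean zero.
\end{lem}

\begin{proof}
Take the $D_0$ maps of Theorem~\ref{thm:BY}, their inverses, and $2D_0$ copies of the identity. For each of these maps, add the identity restricted to the complement of its domain. With $\Lambda=2$, this list defines a lazy symmetric stochastic matrix $P_1$. Its conductance is bounded below by a constant, so by Cheeger's inequality its spectral gap is too. Let $\Phi$ consist of all $u$-fold compositions, for a large enough constant $u$. Then $P=P_1^u$ with $\Lambda=2^u$.
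\end{proof}

Put $c=\lceil\Lambda/\theta\rceil$, $C=\lceil8c^2/\mu\rceil$, $m_0=\lfloor b/(C\ell)\rfloor$ and $m=cm_0$. Divide the first $Cm_0\ell$ coordinates into $C$ \emph{segments}, each consisting of $m_0$ \emph{blocks} of $\ell$ bits. Number the blocks $1,\dots,Cm_0$. For $h\in\F_2^\ell$, let $h^{(i)}\in\F_2^b$ be the string with $h$ in block $i$ and zeros elsewhere.

A \emph{raw seed} consists of the following independent, uniformly random choices:
\begin{itemize}
\item pairwise disjoint sets $R_1,\dots,R_c$, each consisting of $c$ segments;
\item maps $\phi_1,\dots,\phi_c\in\Phi$;
\item a nonzero $h\in\F_2^\ell$.
\end{itemize}
Let $\iota_a(1)<\dots<\iota_a(m)$ be the blocks of $R_a$. Let $A_a$ be the set of blocks outside $\bigcup_{a'\ne a}R_{a'}$. We call any set of this form \emph{available}. All available sets have the same size $t$, and $(1-\mu/4)b\le t\ell\le b$.

For a \emph{column} $j\in[m]$, let $D_j$ be the set of $a$ for which $\phi_a(j)$ is defined, and put
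\[i_a(j)=\iota_a(\phi_a(j)),\qquad v_j=\sum_{a\in D_j}h^{(i_a(j))}.\]
The strings $v_j$ have disjoint supports. Column $j$ is \emph{live} if $\Lambda|D_j|/c\ge1/2$. This quantity has mean $1$ and variance at most $\theta$, so a column fails to be live with probability at most $4\theta\le1/4$. Hence at least half of the raw seeds have at least $g:=\lceil m/2\rceil$ live columns. Call such seeds \emph{good}. For a good seed, the first $g$ live columns are \emph{chosen}, and $K$ is the span of their strings $v_j$. Its dimension $g$ is at least a constant fraction of $b$.

The number of raw seeds is a constant. Choose $2^{d_0}$ at least this large, and assign the good seeds cyclically to $\{0,1\}^{d_0}$. Each good seed then has at most four times its raw probability.

Let $K_{>j}$ and $K_{\ge j}$ be spanned by the $v_{j'}$ of the chosen columns with $j'>j$ and $j'\ge j$, respectively. Put
\[H_j=H(X+K_{>j}\,|\,X+K_{\ge j},E)\]
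if the seed is good and $j$ is chosen, and $H_j=0$ otherwise. From now on $\E$ averages over a raw seed and a uniform column $j$. By the chain rule,
\begin{equation}\label{eq:chain}
\E_yH(X|X+K_y,E)\le4m\,\E H_j\le8g\,\E H_j.
\end{equation}

Each column samples the blocks well, in the following sense. Let $f(A,i)$ be a function of an available set $A$ and a block $i\in A$. Write
\[\bar f(A)=\frac1t\sum_{i\in A}f(A,i),\qquad\hat f=\frac\Lambda c\sum_{a\in D_j}f(A_a,i_a(j)).\]

\begin{lem}\label{lem:sample}
Let $f$ take values in a Hilbert space, with $\frac1t\sum_{i\in A}\|f(A,i)\|^2\le M$ for all $A$. Then, for each fixed $h$, we have $\E\hat f=\E\bar f(A_1)$ and
\[\E\Bigl\|\hat f-\frac1c\sum_a\bar f(A_a)\Bigr\|^2\le9\theta M.\]
\end{lem}

\begin{proof}
Put $f_a(j')=f(A_a,\iota_a(j'))$. Given $A_a$, the set $R_a$ is a uniform choice of $c$ of the segments in $A_a$. So for uniform $j'\in[m]$, the block $\iota_a(j')$ is uniform in $A_a$. This gives the formula for the mean, and it shows that $\E\|f_a(j')\|^2\le M$.

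We now make three replacements. Given $j$ and the sets $R_a$, the $c$ terms $\Lambda f_a(\phi_a(j))$, read as zero when undefined, are independent. Their means are $(Pf_a)(j)$ and their second moments are $\Lambda\sum_{j'}P(j,j')\|f_a(j')\|^2$. Replacing $\hat f$ by $\frac1c\sum_a(Pf_a)(j)$ therefore has mean square error at most $\Lambda M/c\le\theta M$. Replacing $(Pf_a)(j)$ by the mean of $f_a$ has mean square error at most $\theta M$, by Lemma~\ref{lem:walk}. Finally, the mean of $f_a$ is an average over $c$ segments drawn without replacement from $A_a$. Replacing it by $\bar f(A_a)$ has mean square error at most $M/c\le\theta M$. Convexity over $a$ and the triangle inequality complete the proof.
\end{proof}

\subsection{Estimators}

Fix a $w$-bounded source with witnesses $W_x$, and let $\psi_x=\sqrt{\rho_x}$. An \emph{estimator} for a chosen column $j$ is a family of Hermitian operators $N_x$ which depends only on the coset $x+K_{>j}$. Its two errors are
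\[\miss(N)=\sum_x\tr\rho_x(1-N_x)^2,\qquad\fp(N)=\sum_x\tr\rho_xN_{x+v_j}^2.\]

\begin{lem}\label{lem:est}
\begin{enumerate}
\item[(a)] If an estimator consists of projectors, then $H_j\le2\sqrt{\miss(N)+\fp(N)}$.
\item[(b)] For any estimators $N^{(0)},N^{(1)},\dots$, we have $H_j\le4\sum_{n\ge0}\bigl(\miss(N^{(n)})+8^{-n}\fp(N^{(n)})\bigr)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Given $X+K_{\ge j}$, there are two candidates for $X+K_{>j}$. Measure the projector of the first, and guess that candidate if the measurement accepts and the other if it rejects. The error probability $p$ is at most $\miss(N)+\fp(N)$. Fano's inequality bounds $H_j$ by the binary entropy of $p$, which is at most $2\sqrt p$.

(b) We use the easy direction of Kosaki's variational formula~\cite{Kos86}. Let $\alpha$ and $\alpha'$ be the sums of $\rho_x$ over a coset of $K_{>j}$ and over its translate by $v_j$. Then $H_j\ln2$ is the sum over all cosets of $\tr\alpha(\ln(\alpha+\alpha')-\ln\alpha)$. For scalars we have
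\[p\ln\frac qp=\int_0^\infty\Bigl(\frac{spq}{p+sq}-\frac{sp}{1+s}\Bigr)\frac{ds}s,\qquad\frac{spq}{p+sq}|\zeta|^2\le p|\zeta-\zeta'|^2+sq|\zeta'|^2.\]
Apply these with $p$ an eigenvalue of $\alpha$ and $q$ an eigenvalue of $\alpha+\alpha'$. Let $\zeta$ be the overlap of the two eigenvectors, and $\zeta'$ the matrix element between them of a Hermitian operator $M=M(s)$. Summing over both eigenbases gives
\[\tr\alpha\bigl(\ln(\alpha+\alpha')-\ln\alpha\bigr)\le\int_0^\infty\Bigl(\tr\alpha(1-M)^2+s\tr(\alpha+\alpha')M^2-\frac{s\tr\alpha}{1+s}\Bigr)\frac{ds}s.\]
Take $M=N(s)/(1+s)$, where $N(s)$ is an estimator evaluated on the coset. Expanding and summing over cosets, we get
\[H_j\ln2\le\int_0^\infty\Bigl(\frac{\miss(N(s))}{s(1+s)}+\frac{\fp(N(s))}{(1+s)^2}\Bigr)ds.\]
Use $N^{(0)}$ for $s\ge1/8$, and $N^{(n)}$ for $8^{-n-1}\le s<8^{-n}$ when $n\ge1$. On the $n$th range the two weights integrate to at most $\ln9$ and $8^{-n}$.
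\end{proof}

Our estimators are built from partial sums of the witnesses. For an available set $A$ and $0\le i\le Cm_0$, let $W_i^A(x)$ be the sum of $W_{x'}$ over all $x'$ that agree with $x$ on the blocks in $A\cap[i]$. We often drop $A$ and $x$ from the notation. We have $W_x\le W_i\le W_{i-1}\le2^w$, with $W_i=W_{i-1}$ for $i\notin A$, and
\begin{equation}\label{eq:split}
W_{i-1}(x)=\sum_{h'\in\F_2^\ell}W_i\bigl(x+h'^{(i)}\bigr)\qquad(i\in A).
\end{equation}

Monotonicity of the maps $\phi_a$ is used in the following observation. Let $a\in D_j$, $A=A_a$ and $i=i_a(j)$. For $j'>j$, the string $v_{j'}$ vanishes on $A\cap[i]$, and $v_j$ agrees there with $h^{(i)}$. So any function of the blocks of $x$ in $A\cap[i]$ depends only on $x+K_{>j}$, and it takes the same value at $x+v_j$ as at $x+h^{(i)}$.

\subsection{An absolute bound}

\begin{lem}\label{lem:dense}
If $w\le(1-\mu)b$, then $\E H_j=O(\mu^{-1/2}2^{-\mu\ell/16})$, with an absolute implied constant.
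\end{lem}

\begin{proof}
Let $\lambda=\mu\ell/4$ and $V_i=2^{(\ell-\lambda)|A\cap[i]|-w}W_i$. For $i\in A$, define
\[G_i=\log(1+V_{i-1}+V_i)-\log(1+V_{i-1}).\]
Since $V_i\le2^\ell V_{i-1}$, we have $0\le G_i\le\ell+1$. By \eqref{eq:split}, the average of $V_i(x+h'^{(i)})$ over all $h'$ is $2^{-\lambda}V_{i-1}(x)$. By operator concavity, the corresponding average of $G_i$ is at most $\log(1+2^{-\lambda})\le2^{1-\lambda}$. Restricting to nonzero $h$ gives
\begin{equation}\label{eq:wrong}
\E_hG_i\bigl(x+h^{(i)}\bigr)\le2^{2-\lambda}.
\end{equation}

On the other hand, $G_i\ge\log(1+V_i)-\log(1+V_{i-1})$, and these lower bounds telescope. We have $V_0\le1$ and $(\ell-\lambda)t-w\ge\mu b/2$. With $\bar G=\frac1t\sum_{i\in A}G_i$, it follows that
\[B:=\bar G+\frac1t\ge\frac1t\log\bigl(1+2^{\mu b/2}W_x\bigr).\]
For $v>0$ and $L>1$ we have $\log(1+Lv)\ge\min\{1,v\}\log L$. Therefore
\[\langle B^{-1}\rangle\le\frac{2t}{\mu b}\langle1+W^{-1}\rangle\le\frac4{\mu\ell}.\]
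Put $\chi^A=B^{-1}\psi$. Then $\langle\chi^A,\bar G\chi^A\rangle+\|\chi^A\|^2/t\le4/(\mu\ell)$. In particular,
\[\|\psi-\bar G\chi^A\|^2=\|\chi^A\|^2/t^2\le4/(\mu t)\le4\theta/\mu.\]
The function $f(A,i)=G_i^A\chi^A$ satisfies the hypothesis of Lemma~\ref{lem:sample} with $M=8/\mu$. Hence $\E\|\psi-\hat f\|^2=O(\theta/\mu)$.

Let $\hat G=\frac\Lambda c\sum_{a\in D_j}G^{A_a}_{i_a(j)}$ and $\vartheta=2^{-\lambda/2}$. Let $N_x$ be the spectral projector of $\hat G(x)$ on $[\vartheta,\infty)$. By the observation following \eqref{eq:split}, this is an estimator whenever $j$ is chosen. Since $N\le\hat G/\vartheta$, \eqref{eq:wrong} gives $\E\fp(N)\le4\vartheta$.

For the other error, let $Q=1-N$, so that $Q\hat GQ\le\vartheta$. The Cauchy--Schwarz inequality gives
\[\|Q\hat f\|^2\le\vartheta\,\frac\Lambda c\sum_{a\in D_j}\bigl\langle\chi^{A_a},G^{A_a}_{i_a(j)}\chi^{A_a}\bigr\rangle.\]
By the formula for the mean in Lemma~\ref{lem:sample}, the right side has expectation at most $4\vartheta/\mu$. So $\E\miss(N)=\E\|Q\psi\|^2=O((\theta+\vartheta)/\mu)$. As $\theta\le\vartheta=2^{-\mu\ell/8}$, Lemma~\ref{lem:est}(a) and Jensen's inequality finish the proof.
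\end{proof}

\subsection{A relative bound}

When $w$ is much smaller than $b$, we need an estimate that is linear in $w+1$. Fano's inequality would lose a logarithmic factor here, so we use a whole sequence of estimators.

\begin{lem}\label{lem:sparse}
Put $\beta=(w+1)/t$ and $\delta=\log(1+2^wb^2)/t$. Then $\E H_j=O\bigl((\theta+\delta)\beta+b^{-2}\bigr)$, with an absolute implied constant.
\end{lem}

\begin{proof}
Let $\nu=b^{-2}$ and $L_x=\log(2^w+\nu)-\log(W_x+\nu)$. Then $0\le L_x\le t\delta$. By Jensen's inequality, $\langle L\rangle\le\log(2^w+\nu)+\log\langle W^{-1}\rangle\le t\beta$.

Fix $h$. For $i\in A$, write $T=W_i(x)$ and $F=W_i(x+h^{(i)})$. By \eqref{eq:split}, $T+F\le W_{i-1}$. For every $\nu'\ge\nu$, telescoping gives
\begin{equation}\label{eq:tele}
\sum_{i\in A}\bigl(\log(T+F+\nu')-\log(T+\nu')\bigr)\le\log(2^w+\nu')-\log(W_x+\nu')\le L_x.
\end{equation}
For $n\ge0$ and $q=2^n$, define
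\begin{align*}
M_i^{(n)}&=\log(T+F/q+\nu)-\log(T+F/(2q)+\nu),\\
Z_i^{(n)}&=\log(T+2qF+q\nu)-\log(T+qF+q\nu),\\
Y_i^{(n)}&=\log(T+2qF+2q\nu)-\log(T+2qF+q\nu).
\end{align*}
All three lie between $0$ and $1$. Replacing $x$ by $x+h^{(i)}$ exchanges $T$ and $F$, and a direct calculation gives
\begin{equation}\label{eq:swap}
1-M_i^{(n)}\bigl(x+h^{(i)}\bigr)=Z_i^{(n)}(x)+Y_i^{(n)}(x).
\end{equation}
We bound the three families in turn. A bar denotes the average over $i\in A$.

The sum $\sum_nM_i^{(n)}$ telescopes to $\log(T+F+\nu)-\log(T+\nu)$. So $\sum_n\bar M^{(n)}\le L/t$ by \eqref{eq:tele}. Consider $f(A,i)=(M_i^{(n)}\psi)_{n\ge0}$, with values in the direct sum over $n$. Its mean square norm over $i\in A$ is at most $\beta$, and $\|\bar f(A)\|^2\le\delta\sum_n\langle\bar M^{(n)}\rangle\le\delta\beta$. Lemma~\ref{lem:sample} gives
\begin{equation}\label{eq:M}
\E\sum_n\Bigl\|\frac\Lambda c\sum_{a\in D_j}M^{(n),A_a}_{i_a(j)}\psi\Bigr\|^2\le18(\theta+\delta)\beta.
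\end{equation}

The function $s\mapsto\log(T+sF+q\nu)$ is operator concave, so its slope on $[q,2q]$ is at most its slope on $[0,1]$. With \eqref{eq:tele} for $\nu'=q\nu$, this yields $\bar Z^{(n)}\le qL/t$. The same argument as before gives
\begin{equation}\label{eq:Z}
\E\Bigl\|\frac\Lambda c\sum_{a\in D_j}Z^{(n),A_a}_{i_a(j)}\psi\Bigr\|^2\le18q^2(\theta+\delta)\beta.
\end{equation}

Finally, $Y_i^{(n)}\le2q\nu(T+2qF)^{-1}\le2q\nu W_x^{-1}$. Hence $\|Y_i^{(n)}\psi\|^2\le2q\nu$.

For a chosen column, use the estimators
\[N^{(n)}=1-\frac1{|D_j|}\sum_{a\in D_j}M^{(n),A_a}_{i_a(j)}.\]
A chosen column is live, so $1/|D_j|\le2\Lambda/c$. We count both errors as zero for columns that are not chosen. Then \eqref{eq:M} gives $\E\sum_n\miss(N^{(n)})\le72(\theta+\delta)\beta$. By the observation following \eqref{eq:split}, together with \eqref{eq:swap} and \eqref{eq:Z},
\[\E\fp(N^{(n)})\le144\cdot4^n(\theta+\delta)\beta+4\cdot2^n\nu.\]
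The claim follows from Lemma~\ref{lem:est}(b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
By \eqref{eq:chain}, it suffices to show that $\E H_j\le\tau(w+1)/(8b)$. Recall that $t\ge b/(2\ell)$.

If $w\le b/\ell^3$, then $\beta\le2\ell(w+1)/b$ and, for large $b$, $\theta+\delta\le4/\ell^2$. Lemma~\ref{lem:sparse} gives
\[\E H_j=O(1/\ell+1/b)\cdot(w+1)/b.\]
If $b/\ell^3<w\le(1-\mu)b$, Lemma~\ref{lem:dense} gives
\[\E H_j=O\bigl(\mu^{-1/2}\ell^32^{-\mu\ell/16}\bigr)\cdot w/b.\]
Both coefficients are below $\tau/8$ once $\ell$, and then $b_0$, are large enough.
\end{proof}

\begin{thebibliography}{GKK{\textsuperscript{+}}07}\small
\bibitem[AKS83]{AKS83} M.~Ajtai, J.~Koml\'os and E.~Szemer\'edi. Sorting in $c\log n$ parallel steps. \emph{Combinatorica} 3, 1983.
\bibitem[BT12]{BT12} A.~Ben-Aroya and A.~Ta-Shma. Better short-seed quantum-proof extractors. \emph{Theoret. Comput. Sci.} 419, 2012. arXiv:1004.3737.
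\bibitem[BY13]{BY13} J.~Bourgain and A.~Yehudayoff. Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders. \emph{Geom. Funct. Anal.} 23, 2013. See also arXiv:1108.2555.
\bibitem[CCVW16]{CCVW16} K.-M.~Chung, G.~Cohen, T.~Vidick and X.~Wu. Quantum-proof extractors: optimal up to constant factors. arXiv:1605.04194.
\bibitem[CW26]{CW26} K.~Cheng and R.~Wu. Matrix samplers and quantum-proof extractors: their correspondence and almost-optimal constructions. arXiv:2610.37122.
\bibitem[DF13]{DF13} L.~Drescher and O.~Fawzi. On simultaneous min-entropy smoothing. \emph{Proc. ISIT}, 2013. arXiv:1312.7642.
\bibitem[DPVR12]{DPVR12} A.~De, C.~Portmann, T.~Vidick and R.~Renner. Trevisan's extractor in the presence of quantum side information. \emph{SIAM J. Comput.} 41, 2012. arXiv:0912.5514.
\bibitem[DS11]{DS11} Z.~Dvir and A.~Shpilka. Towards dimension expanders over finite fields. \emph{Combinatorica} 31, 2011.
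\bibitem[GKK{\textsuperscript{+}}07]{GKKRW07} D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz and R.~de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. \emph{Proc. STOC}, 2007.
\bibitem[GUV09]{GUV09} V.~Guruswami, C.~Umans and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM} 56, 2009.
\bibitem[Kos86]{Kos86} H.~Kosaki. Relative entropy of states: a variational expression. \emph{J. Operator Theory} 16, 1986.
\bibitem[MSS15]{MSS15} A.~Marcus, D.~Spielman and N.~Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182, 2015.
\bibitem[Ren05]{Ren05} R.~Renner. \emph{Security of Quantum Key Distribution}. PhD thesis, ETH Zurich, 2005.
\bibitem[Ren11]{Ren11} J.~M.~Renes. Duality of privacy amplification against quantum adversaries and data compression with quantum side information. \emph{Proc. R. Soc. A} 467, 2011. arXiv:1003.0703.
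\bibitem[RRV02]{RRV02} R.~Raz, O.~Reingold and S.~Vadhan. Extracting all the randomness and reducing the error in Trevisan's extractors. \emph{J. Comput. System Sci.} 65, 2002.
\bibitem[RT00]{RT00} J.~Radhakrishnan and A.~Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. \emph{SIAM J. Discrete Math.} 13, 2000.
\bibitem[TH13]{TH13} T.~Tsurumaru and M.~Hayashi. Dual universality of hash functions and its applications to quantum cryptography. \emph{IEEE Trans. Inform. Theory} 59, 2013. arXiv:1101.0064.
\bibitem[Tre01]{Tre01} L.~Trevisan. Extractors and pseudorandom generators. \emph{J. ACM} 48, 2001.
\bibitem[TSSR11]{TSSR11} M.~Tomamichel, C.~Schaffner, A.~Smith and R.~Renner. Leftover hashing against quantum side information. \emph{IEEE Trans. Inform. Theory} 57, 2011. arXiv:1002.2436.
\bibitem[YY85]{YY85} A.~C.~Yao and F.~F.~Yao. On fault-tolerant networks for sorting. \emph{SIAM J. Comput.} 14, 1985.
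\end{thebibliography}

\end{document}
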